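# How Fast Can Finito Be with Its Best Fixed Sampling Order?

Claude

*Autonomous unpublished manuscript*

## Abstract

A cyclic method visits the samples in the same order in every epoch. For Finito/MISO, the known guarantees under a fixed order use step sizes of at most $2/L$ and need order $\kappa$ epochs per digit of accuracy, as gradient descent does. Optimizing the order improves only the prefactor of these bounds. We ask what happens when the order and the step size are optimized together.

The exponent of $\kappa$ then changes. On strongly convex quadratics, a single random shuffle gives gradient complexity $\tilde O\big((n\kappa^{2/3}+n^{2/3}\kappa)\log(1/\epsilon)\big)$. We construct one instance on which no fixed order, step size or damping parameter does better, up to logarithms. The worst order remains at $n\kappa$ for every step size. For general smooth strongly convex sums in dimension $d$, a single shuffle attains the optimal $n\kappa^{2/3}$ once $n\ge\tilde\Omega(d\kappa^2)$. Thus a good fixed order makes Finito polynomially faster than gradient descent, but no fixed order lets it match uniform-iid sampling in the worst case.

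## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x),$$
in which every $f_i$ is $L$-smooth and $\mu$-strongly convex. Write $\kappa=L/\mu$ and let $x^\star$ be the minimizer.

**Table 1.** Gradient evaluations per factor $\log(1/\epsilon)$. The notation $\tilde O,\tilde\Theta$ hides logarithms. Lower bounds concern the asymptotic rate and allow every constant step size $\alpha$ and every damping parameter.

| Algorithm | Sampling | Problems | $\alpha L$ | Complexity |
|---|---|---|---|---|
| Gradient descent (GD) | full batch | general | $\le2$ | $O(n\kappa)$ |
| Finito/MISO [3, 13] | uniform iid | general | $\Theta(n)$ | $O(n+\kappa)$ |
| DIAG [11] | any fixed order | general | $\le2$ | $O(n\kappa)$ |
| Prox-DFinito [5] | sorted fixed order | general | $\le2$ | $O(n\kappa)$ |
| **Finito (this paper)** | worst fixed order | quadratic | any | $\Omega(n\kappa)$ |
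| **Finito (this paper)** | best fixed order, or shuffling-once | quadratic | $\tilde\Theta(\min\{n,\kappa\}^{1/3})$ | $\tilde\Theta(n\kappa^{2/3}+n^{2/3}\kappa)$ |
| **Finito (this paper)** | shuffling-once | general | up to $\kappa^{1/3}$ | $\tilde O(n\kappa^{2/3}+n^{5/6}d^{1/6}\kappa)$ |

Finito/MISO [3, 8] owes its speed under iid sampling to a step size of order $n/L$. Defazio, Caetano and Domke [3] reported that such steps fail under a fixed order, even if the data are permuted beforehand. Mokhtari, Gürbüzbalaban and Ribeiro [11] proved that the cyclic method, which they call DIAG, improves on GD by a constant factor at step size $2/(\mu+L)$.

Huang, Yuan, Mao and Yin [5] added damping and a proximal step, and asked which cyclic order is best. They minimized their upper bound over orders, which leads to sorting the samples by initial error. The contraction factor in that bound is the same for every order. They left open whether sampling without replacement can match iid sampling beyond a special heterogeneous regime.

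An order also determines how large a step the method can take. This paper quantifies that effect.

### 1.1 Main results

- **Upper bound.** We attach a Hessian discrepancy $\delta_\pi$ to each order $\pi$. On quadratics, Finito needs $O\big((\kappa^{2/3}+\kappa\delta_\pi^{2/3}+\kappa/n)\log(\kappa/\epsilon)\big)$ epochs (Theorem 1). A random order has $\delta_\pi=\tilde O(n^{-1/2})$.
- **General functions.** The $\kappa^{2/3}$ rate extends to all smooth strongly convex sums with enough samples. No regularity of the Hessians is assumed (Theorem 2).
- **Lower bound.** Both exponents $2/3$ are sharp. On a permutation-invariant instance, every fixed order is slower than iid sampling by a factor $\Omega(\min\{n,\kappa\}^{2/3})$ (Theorem 3). For fixed orders and strongly convex problems, the gap noted in [5] therefore cannot be closed by this method.

### 1.2 Other related works

Orders with small prefix sums of gradients improve SGD [7, 10]. We borrow this idea and apply it to gradient *differences*, since variance reduction already cancels the gradients at the solution. Oswald and Zhou [12] studied a single reordering for SOR. Permutation-invariant matrices are known hard instances for cyclic coordinate descent [6, 15], and our instance has a Gram matrix of that type. SVRG without replacement is analyzed in [9, 14]. Partial acceleration without momentum also occurs for GD with varying step sizes [2], whereas our step size is constant.

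### 1.3 Notations

The letter $C$ denotes absolute constants, and $\|x\|_A^2=\langle Ax,x\rangle$. For a sequence $(a_s)$, define
$$W_t=\{t-n+1,\dots,t\},\qquad \bar a_t=\operatorname{av}_ta_s=\frac1n\sum_{s\in W_t}a_s,\qquad \operatorname{var}_t(a)=\operatorname{av}_t\|a_s-\bar a_t\|^2 .$$

**Cyclic sampling.** Given an order $\pi$, we relabel the functions according to $\pi$ and extend the labels periodically. Iteration $t$ then uses $f_t=f_{t+n}$.

**Shuffling-once.** The order is drawn uniformly, independently of the initialization, and is then kept fixed.

## 2 Finito/MISO with Long Steps

The method stores a table $\boldsymbol z=(z_1,\dots,z_n)$, whose average after $t$ iterations is $x^t$. Iteration $t$ overwrites the entry of the current sample with $x^{t-1}-\alpha\nabla f_t(x^{t-1})$. If $\mathcal T_\pi$ denotes one epoch, the damped method of [5] without a regularizer is
$$\boldsymbol z^{(k+1)n}=(1-\theta)\boldsymbol z^{kn}+\theta\,\mathcal T_\pi\boldsymbol z^{kn},\qquad\theta\in(0,1].$$
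The case $\theta=1$ is cyclic Finito. The fixed point is $z_i^\star=x^\star-\alpha\nabla f_i(x^\star)$. We put
$$c=\alpha L,\qquad R^2=\frac1n\sum_i\|z_i^0-z_i^\star\|^2,$$
and, for $\epsilon\in(0,\frac12)$, call $x$ *$\epsilon$-accurate* if $\|x-x^\star\|^2\le\epsilon R^2$.

Replace $f_i(x)$ by $f_i(x^\star+x)-f_i(x^\star)-\langle\nabla f_i(x^\star),x\rangle$ and $z_i$ by $z_i-z_i^\star$. This preserves the recursion. In the lemmas and proofs we therefore assume $x^\star=0$, $f_i(0)=0$ and $\nabla f_i(0)=0$.

### 2.1 Moving-average reformulation

Let $\theta=1$, and set $y_t=x^{t-1}$, $\Phi=I-\alpha\nabla F$ and $\Delta_s=\nabla f_s-\nabla F$. For $t\ge n$,
$$y_{t+1}=\operatorname{av}_t\Phi(y_s)+e_t,\qquad e_t=-\alpha\operatorname{av}_t\Delta_s(y_s).\tag{1}$$
The order enters this recursion only through $e_t$.

### 2.2 An order-specific discrepancy

**Definition 1.** An order is *$(\delta,\eta)$-balanced* on $\mathcal B\subseteq\mathbb R^d$ if, for all $x,x'\in\mathcal B$ and every set $J$ of at most $n$ consecutive times,
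$$\Big\|\frac1n\sum_{s\in J}\big(\Delta_s(x)-\Delta_s(x')\big)\Big\|\le L(\delta\|x-x'\|+\eta).$$
For quadratics with Hessians $H_s$ and mean Hessian $H$, the order is $(\delta_\pi,0)$-balanced on $\mathbb R^d$, where
$$\delta_\pi=\frac1{nL}\max_J\Big\|\sum_{s\in J}(H_s-H)\Big\|.$$

The next two lemmas are proved in Appendix A.

**Lemma 1.** If $t\ge n$ and the order is $(\delta,\eta)$-balanced on a set containing $\{y_s:s\in W_t\}$, then
$$\|e_t\|\le c\delta\sum_{j=t-n+1}^{t-1}\|y_{j+1}-y_j\|+cn\eta .$$

**Lemma 2.** Under shuffling-once, each of the following holds with probability at least $1-p$.

1. For quadratics, $\delta_\pi\le\sqrt{8\log(2nd/p)/n}$.
2. For a given ball of radius $r$ and a given $\eta>0$, the order is $(\delta,\eta)$-balanced on that ball with $\delta=C\sqrt{(d\log(2+r/\eta)+\log(n/p))/n}$.

## 3 Convergence Analysis

Informally, the exponent $2/3$ arises as follows. Take $e_t=0$ in (1) and $n$ large. The flattest direction contracts by $1-\Theta(c/\kappa)$ per epoch. The steepest direction stays stable when $c>2$: it oscillates with a period of about one epoch and contracts by $1-\Theta(c^{-2})$. The two rates meet at $c=\kappa^{1/3}$.

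### 3.1 The quadratic scenario

Let $A_s=\alpha H_s$ and $A=\alpha H$. Put $h_t=y_t-y_{t-n}$ and $D_t=\|h_t\|^2+\|h_t\|_{A_t}^2$, and define
$$V_t=\|\bar y_t\|_A^2+\|y_{t+1}-\bar y_t\|^2+\operatorname{var}_t(y)+\operatorname{av}_t\|y_s-\bar y_t\|_{A_s}^2 .$$
This potential recombines the ingredients used for iid sampling in [3]: the objective at the mean point, the surrogate value, and the variance of the stored points. Here it satisfies a deterministic inequality.

**Lemma 3.** For quadratics, any order, $\theta=1$, $1\le c\le n/12$ and $t>n$, we have (proof in Appendix B.1)
$$n(V_t-V_{t-1})\le16\|e_{t-1}\|^2-\tfrac12D_t .$$

**Theorem 1.** Let the $f_i$ be quadratic, let $\theta=1$, and suppose
$$1\le\alpha L\le\min\Big\{\kappa^{1/3},\ \tfrac14\delta_\pi^{-2/3},\ \tfrac n{12}\Big\}.$$
Then, for every initial table and every $k\ge0$ (proof in Appendix B.2),
$$\|x^{kn}-x^\star\|^2\le C\kappa^2\exp(-\alpha\mu k/74)\,R^2 .$$

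We take the largest step size that Theorem 1 and Lemma 2 allow. If the minimum is below $1$, we take $\alpha=1/L$. In that case $\|y_{t+1}\|\le(1-1/\kappa)\max_{s\in W_t}\|y_s\|$, which gives the rate of GD and suffices for the following bound.

**Corollary 1.** On quadratics, with probability at least $1-p$, Finito with shuffling-once is $\epsilon$-accurate after
$$O\Big(\big(n\kappa^{2/3}+n^{2/3}\kappa\log^{1/3}(2nd/p)\big)\log(\kappa/\epsilon)\Big)$$
gradient evaluations.

**Remark 1.** A fixed damping parameter costs a constant factor. The binomial expansion of $((1-\theta)I+\theta\mathcal T_\pi)^k$ gives
$$\|x^{kn}-x^\star\|\le C\kappa\big(1-\theta+\theta\exp(-\alpha\mu/148)\big)^kR.$$

### 3.2 The general strongly convex scenario

For nonlinear gradients we use another potential, in the spirit of Popov's stability criterion. Let
$$v_t=\operatorname{av}_t\Phi(y_s),\qquad g_t=\Phi(y_t)-\Phi(y_{t-n}),\qquad U_t=2\alpha F(v_t)+\operatorname{var}_t(\Phi(y)).$$

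**Lemma 4.** For any order, $\theta=1$, $1\le c\le n/12$ and $t>n$, we have (proof in Appendix C.1)
$$n(U_t-U_{t-1})\le4c^2\|e_{t-1}\|^2-\tfrac12\|g_t\|^2 .$$

**Theorem 2.** There is an absolute constant $C_0$ with the following property. Suppose the order is $(\delta,\eta)$-balanced on the ball of radius $C_0\kappa^2R$ about $x^\star$, with $\eta\le R/n$. Let $\theta=1$ and
$$1\le\alpha L\le\min\Big\{\kappa^{1/3},\ \tfrac14\delta^{-1/3},\ \tfrac n{12}\Big\}.$$
Then, for every $k\ge0$ (proof in Appendix C.2),
$$\|x^{kn}-x^\star\|^2\le C\kappa^3\big(\exp(-\alpha\mu k/121)R^2+n^2\eta^2\big).$$

Apply Lemma 2 with $\eta=\sqrt\epsilon R/(Cn\kappa^{3/2})$ and choose the step size as before. The ratio $r/\eta$ does not involve $R$, so this choice needs no knowledge of $x^\star$.

**Corollary 2.** With probability at least $1-p$, Finito with shuffling-once is $\epsilon$-accurate after
$$O\Big(\Big(n\kappa^{2/3}+n^{5/6}\kappa\big(d\log(n\kappa/\epsilon)+\log(1/p)\big)^{1/6}\Big)\log(\kappa/\epsilon)\Big)$$
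gradient evaluations.

### 3.3 Comparison with the existing results

**Comparison with cyclic Finito and GD.** Up to logarithms, Corollary 1 improves the $n\kappa$ bounds of [5, 11] by a factor $\min\{n,\kappa\}^{1/3}$. Corollary 2 improves them by $\min\{\kappa^{1/3},(n/d)^{1/6}\}$. To our knowledge, these are the first bounds for Finito under a fixed order that improve on GD polynomially in $\kappa$.

**Comparison with the sorted order.** The order in [5] depends only on the numbers $\|z_i^0-z_i^\star\|$, while $\delta_\pi$ depends only on curvature. Lemma 5(a) below shows that no order can improve the exponent within the step-size range of [5].

**Scope.** Our results determine the speed of Finito, and do not claim optimality among all algorithms. Nesterov's method with full gradients, for example, needs $O(n\sqrt\kappa\log(1/\epsilon))$ evaluations. Unlike [5], we do not cover a nonsmooth regularizer.

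## 4 Limits of the Optimal Cyclic Order

Define the asymptotic rate per epoch by
$$\varrho(\pi,\alpha,\theta)=\sup_{\boldsymbol z^0}\ \limsup_{k\to\infty}\|x^{kn}-x^\star\|^{1/k}.$$

### 4.1 A hard instance

Let $\kappa\ge2$ and let $m\ge2$ divide $n$. In $\mathbb R^{m+1}$, with standard basis $\mathbf e_0,\dots,\mathbf e_m$, put $\mathbf u_j=\mathbf e_0+\mathbf e_j$. Split the samples into $m$ equal groups. A sample in group $j$ has $f_i(x)=\frac12\langle H_ix,x\rangle$, where
$$H_i=[\mu]\oplus[L]\oplus\bigoplus_{l=0}^{\lceil\log_2\kappa\rceil}\big(\mu I+\sigma_l\mathbf u_j\mathbf u_j^{\top}\big),\qquad\sigma_l=2^{-l}L/4 .$$
Call this instance $\mathcal I_m$. It satisfies $\mu I\preceq H_i\preceq LI$ and has dimension $O(m\log\kappa)$.

A *block order* visits the groups one after another. All block orders are equivalent under a permutation of coordinates. When $m=n$, every order is a block order.

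**Lemma 5.** There is an absolute constant $m_0\ge64$ such that the following hold on $\mathcal I_m$, for every block order and every $\theta\in(0,1]$ (proof in Appendix D).

- (a) $\varrho\ge1-2c/\kappa$.
- (b) If $c\ge17$, then $\varrho\ge1-163/c^2$.
- (c) If $m\ge m_0$ and $12m^{1/3}<c\le\kappa/(6m^{1/3})$, then $\varrho>1$.

Parts (a) and (b) use only the first two coordinates and hold for every order.

### 4.2 Both exponents are sharp

**Theorem 3.** Let $m\ge m_0$ divide $n$, and let $\kappa\ge2$. Every block order on $\mathcal I_m$ has $\delta_\pi\le m^{-1/2}$. For all $\alpha>0$ and $\theta\in(0,1]$, it satisfies
$$\varrho(\pi,\alpha,\theta)\ge1-\frac{34\min\{\kappa,m\}^{1/3}}{\kappa}.$$

*Proof.* If $c\le17\kappa^{1/3}$, use (a), and otherwise use (b). In both cases $1-\varrho\le34\kappa^{-2/3}$.

If $c\le12m^{1/3}$, then (a) gives $1-\varrho\le24m^{1/3}/\kappa$. For larger $c$, either (c) applies or $c>\kappa/(6m^{1/3})$. In the latter case $c^2>2\kappa$, and (b) gives $1-\varrho\le82/\kappa\le24m^{1/3}/\kappa$.

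It remains to bound $\delta_\pi$. In summand $l$, the matrix $\frac1n\sum_{s\in J}(H_s-H)$ equals $\sigma_l\sum_ja_j\mathbf u_j\mathbf u_j^\top$, with $\sum_ja_j=0$ and $|a_j|\le1/m$. The $\mathbf e_0\mathbf e_0^\top$ terms cancel. The norm is therefore at most $\sigma_l(\|a\|_2+\|a\|_\infty)\le Lm^{-1/2}$. ∎

Three choices of $m$ are of interest.

- With $m=n$, **every** order needs $\Omega(n\kappa^{2/3}+n^{2/3}\kappa)$ evaluations per digit. This matches Corollary 1.
- With $m=m_0$, a block order needs $\Omega(n\kappa)$ at every step size. A shuffle of the same data enjoys Corollary 1.
- Intermediate values of $m$ show that the term $\kappa\delta_\pi^{2/3}$ given by Theorem 1 cannot be improved.

**Remark 2.** Some dependence on $d$ in Corollary 1 is necessary. On the direct sum of all $n!$ relabelings of $\mathcal I_{m_0}$, every order needs $\Omega(\kappa)$ epochs per digit.

## 5 Conclusion and Discussion

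On quadratics, the worst-case complexity of Finito with its best fixed order is $n\kappa/\min\{n,\kappa\}^{1/3}$ up to logarithms, and one random shuffle attains it. For general functions, the term $n\kappa^{2/3}$ is sharp, but we do not know whether $n^{5/6}d^{1/6}\kappa$ can be lowered to $n^{2/3}\kappa$. It also remains open whether long steps are safe with a proximal term.

# Appendix

## A Preliminary Estimates

### A.1 Proof of Lemma 1

Let $\Gamma_j=\frac1n\sum_{s=t-n+1}^j\Delta_s$, so that $\Gamma_{t-n}=\Gamma_t=0$. Summation by parts gives
$$\operatorname{av}_t\Delta_s(y_s)=\sum_{j=t-n+1}^{t-1}\big(\Gamma_j(y_j)-\Gamma_j(y_{j+1})\big).$$
Apply Definition 1 to each term. ∎

### A.2 Proof of Lemma 2

We use the matrix Hoeffding inequality, obtained by the method of [1] and valid without replacement by [4]. If $X_1,\dots,X_j$ are drawn without replacement from a zero-sum family of symmetric $d\times d$ matrices of norm at most $b$, then
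$$\Pr\big(\|X_1+\dots+X_j\|\ge a\big)\le2d\exp\big(-a^2/(2jb^2)\big).$$
Sums over a full period vanish, so each sum over $J$ is a difference of two prefix sums. Part 1 follows with $b=L$ and a union bound over the $n$ prefixes.

For part 2, take an $(\eta/8)$-net of the ball with at most $(1+16r/\eta)^d$ points, and a $\frac12$-net of the unit sphere with at most $5^d$ points. For $x,x'$ in the first net and $\xi$ in the second, apply the scalar inequality to $\langle\xi,\Delta_s(x)-\Delta_s(x')\rangle$, with $b=2L\|x-x'\|$. A union bound gives the inequality of Definition 1 on the first net, with the stated $\delta$ and no additive term.

Each map $\frac1n\sum_{s\in J}\Delta_s$ is $2L$-Lipschitz, so we may assume $\delta\le2$. Passing from net points to arbitrary points then adds at most $L\eta/2+\delta L\eta/4\le L\eta$. ∎

### A.3 Two elementary facts

For any sequence $(a_s)$, expanding squares with $h=a_t-a_{t-n}$ gives
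$$n\big(\operatorname{var}_t(a)-\operatorname{var}_{t-1}(a)\big)=2\langle a_t-\bar a_{t-1},h\rangle-(1+\tfrac1n)\|h\|^2.\tag{2}$$

Now let $\theta=1$ and $1\le c\le n$. By cocoercivity, $\Phi$ and $I-\alpha\nabla f_s$ are $c$-Lipschitz, and $I-\frac\alpha n\nabla f_s$ is nonexpansive. With $Y_k=\max_{s\in W_{kn}}\|y_s\|$, we claim that
$$Y_1\le6R,\qquad Y_{k+1}\le6cY_k.\tag{3}$$
If iteration $t$ overwrites the entry $z$, then $y_{t+1}=y_t-\frac\alpha n\nabla f_t(y_t)+(y_t-z)/n$. Hence $\|y_{t+1}\|\le(1+\frac1n)\|y_t\|+\|z\|/n$.

Let $S$ be the mean norm of the entries at the start of an epoch. All iterates of that epoch have norm at most $2(1+\frac1n)^nS\le6S$. Initially $S\le R$, and after epoch $k$ we have $S\le cY_k$. This proves (3).

## B Quadratic Problems

### B.1 Proof of Lemma 3

Put $B_s=I-A_s$ and $u_t=\bar y_t-y_{t+1}=\operatorname{av}_tA_sy_s$. Then
$$e_t=A\bar y_t-u_t,\qquad\bar y_t-\bar y_{t-1}=\frac{h_t}n,\qquad y_{t+1}-y_t=\frac{B_th_t}n,\qquad\|B_th_t\|^2\le cD_t.\tag{4}$$
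The last inequality uses $A_t^2\preceq cA_t$ and $c\ge1$. Define
$$P_t=\|\bar y_t\|_A^2+\operatorname{var}_t(y),\qquad Q_t=\|y_{t+1}\|^2-\operatorname{av}_t\langle B_sy_s,y_s\rangle .$$
Substituting $y_{t+1}=\bar y_t-u_t$ and completing the square gives
$$Q_t=\|u_t\|^2-\operatorname{var}_t(y)+\operatorname{av}_t\|y_s-\bar y_t\|_{A_s}^2-\|\bar y_t\|_A^2 .$$
Therefore $V_t=2P_t+Q_t$.

Since $y_t-\bar y_{t-1}=-u_{t-1}$, relations (2) and (4) give
$$n(P_t-P_{t-1})\le2\langle e_{t-1},h_t\rangle-(1-\tfrac cn)\|h_t\|^2 .$$
Since $B_t=B_{t-n}$ is symmetric,
$$n(Q_t-Q_{t-1})=\langle B_th_t,h_t\rangle+\tfrac1n\|B_th_t\|^2 .$$
Together these yield $n(V_t-V_{t-1})\le4\langle e_{t-1},h_t\rangle-(1-3c/n)D_t$. To finish, use $3c/n\le\frac14$ and $4\langle e,h\rangle\le16\|e\|^2+\frac14\|h\|^2$. ∎

### B.2 Proof of Theorem 1

The hypotheses give $c^3\delta_\pi^2\le1/64$ and $1\le c^2\le1/(\alpha\mu)$.

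**Step 1: descent.** For $t\ge2n$, let $\ell_t=\sum_{j\in W_t}\|y_{j+1}-y_j\|$. By (4), Cauchy–Schwarz and Lemma 1,
$$\ell_t^2\le c\bar D_t,\qquad\|e_t\|^2\le c^3\delta_\pi^2\bar D_t\le\bar D_t/64.\tag{5}$$
Using the triangular weights of the order-specific norm in [5], define
$$G_t=V_t+\frac1{4n}\sum_{j=1}^n\frac jnD_{t-n+j}.$$
From $t-1$ to $t$, the sum over $j$ changes by $D_t-\bar D_{t-1}$. Lemma 3 and (5) therefore give
$$n(G_t-G_{t-1})\le-D_t/4\qquad(t>2n).\tag{6}$$

**Step 2: the decrease controls the potential.** Let $t\ge4n$ and $E=\bar D_t+\bar D_{t-n}$. The points $y_{t-n+1},\dots,y_{t+1}$ form a set of diameter at most $\ell_t$. The last three terms of $V_t$ thus sum to at most $(2+c)\ell_t^2\le3c^2E$.

For the first term we average once more. Put $\hat y=\operatorname{av}_t\bar y_{s-1}$. By (4),
$$\|\hat y-\bar y_t\|\le\operatorname{av}_t\|h_s\|\le\sqrt E,\qquad A\hat y=\operatorname{av}_t(u_{s-1}+e_{s-1})=\hat y-\bar y_t+\operatorname{av}_te_{s-1}.$$
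For $s\in W_t$ we have $\bar D_{s-1}\le E$, so (5) gives $\|A\hat y\|\le\frac98\sqrt E$. Hence
$$\|\bar y_t\|_A^2\le\frac{2\|A\hat y\|^2}{\alpha\mu}+2c\|\hat y-\bar y_t\|^2\le\Big(\frac3{\alpha\mu}+2c\Big)E .$$
Since $G_t-V_t\le E/4$, we obtain
$$G_t\le\Big(\frac3{\alpha\mu}+6c^2\Big)E\le\frac{9E}{\alpha\mu}.$$

**Step 3: contraction.** By (6), $E\le4(G_{t-2n}-G_t)$. For $t\ge4n$ it follows that
$$G_t\le(1+\alpha\mu/36)^{-1}G_{t-2n}\le\exp(-\alpha\mu/37)\,G_{t-2n}.$$
By (3), $G_{2n}\le Cc^2\max\{Y_1,Y_2\}^2\le Cc^4R^2$. Also
$$\|x^t\|^2\le2\|\bar y_t\|^2+2\|u_t\|^2\le2(\kappa/c)G_t.$$
Because $\kappa c^3\le\kappa^2$, the theorem follows for $k\ge2$. The cases $k=0,1$ follow from (3). ∎

## C General Strongly Convex Problems

### C.1 Proof of Lemma 4

We have $v_t-v_{t-1}=g_t/n$. Smoothness of $F$ and (2) give
$$
\begin{aligned}
n(U_t-U_{t-1})&\le2\langle\alpha\nabla F(v_{t-1})+\Phi(y_t)-v_{t-1},g_t\rangle-(1-\tfrac cn)\|g_t\|^2\\
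&=2\langle\Phi(y_t)-\Phi(v_{t-1}),g_t\rangle-(1-\tfrac cn)\|g_t\|^2 .
\end{aligned}
$$
By (1), $y_t-v_{t-1}=e_{t-1}$. The first term is therefore at most $2c\|e_{t-1}\|\|g_t\|\le4c^2\|e_{t-1}\|^2+\frac14\|g_t\|^2$. Finally, $c/n\le\frac14$. ∎

### C.2 Proof of Theorem 2

Here $c^3\delta\le1/64$ and $1\le c^2\le1/(\alpha\mu)$. For $k\ge2$, define
$$a_k^2=\operatorname{av}_{kn}\|g_s\|^2,\qquad b_k=\max_{s\in W_{kn}}\|e_{s-1}\|,\qquad q_k=a_k^2+b_k^2 .$$
The path of $v_t$ during epoch $k$ has length at most $a_k$. For $s\in W_{kn}$, this gives
$$\max\{\|y_s-v_{(k-1)n}\|,\ \|y_s-v_{kn}\|\}\le a_k+b_k\le\sqrt{2q_k}.\tag{7}$$

**Step 1: descent.** Let $k\ge4$, and assume for now that $y_1,\dots,y_{kn}$ lie in the ball. For $j$ in epoch $k-1$ or $k$, inequality (7) gives
$$\|y_j-y_{j-n}\|^2\le4(q_k+q_{k-1}+q_{k-2}).$$
Moreover, $\|y_{j+1}-y_j\|\le\frac cn\|y_j-y_{j-n}\|$. Lemma 1 then yields
$$b_k\le2c^2\delta\sqrt{q_k+q_{k-1}+q_{k-2}}+cn\eta .$$
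Put $N=10c^4n^2\eta^2$. Summing Lemma 4 over the epoch gives
$$U_{kn}-U_{(k-1)n}\le-\tfrac12q_k+5c^2b_k^2\le-\tfrac12q_k+\tfrac1{16}(q_k+q_{k-1}+q_{k-2})+N .$$
Thus $Z_k=U_{kn}+\frac14q_k+\frac1{16}q_{k-1}$ satisfies
$$Z_k\le Z_{k-1}-\tfrac18(q_k+q_{k-1})+N.\tag{8}$$

**Step 2: the decrease controls the potential.** Put $v=v_{kn}$ and $r=\sqrt{2q_k}$. By (7),
$$\operatorname{var}_{kn}(\Phi(y))\le c^2r^2,\qquad\|\alpha\operatorname{av}_{kn}\nabla F(y_s)\|=\|\bar y_{kn}-v\|\le r.$$
Convexity gives $F(y_s)\le\langle\nabla F(y_s),y_s\rangle$. With smoothness, this implies $F(v)\le\langle\nabla F(y_s),v\rangle+Lr^2/2$. Averaging over $s\in W_{kn}$ shows that $X=2\alpha F(v)$ satisfies $X\le2r\|v\|+cr^2$.

Strong convexity gives $\alpha\mu\|v\|^2\le X$, so $X\le(4/(\alpha\mu)+2c)r^2$. Consequently
$$U_{kn}\le\frac{14q_k}{\alpha\mu},\qquad Z_k\le\frac{15(q_k+q_{k-1})}{\alpha\mu}.$$

**Step 3: contraction.** Inequality (8) now gives $(1+\alpha\mu/120)Z_k\le Z_{k-1}+N$. Hence
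$$Z_k\le\exp\big(-\alpha\mu(k-3)/121\big)Z_3+120N/(\alpha\mu).$$
By (3), the iterates of the first three epochs have norm at most $216c^2R$. The corresponding vectors $\Phi(y_s),v_t,g_t,e_t$ have norm at most $Cc^3R$, so $Z_3\le Cc^7R^2$.

By (7), $Y_k^2\le2\|v\|^2+4q_k\le16(\kappa/c)Z_k$. Therefore, for an absolute constant $C_1$ that does not depend on $C_0$,
$$Y_k^2\le C_1\kappa^3\big(\exp(-\alpha\mu k/121)R^2+n^2\eta^2\big).\tag{9}$$

**Step 4: the iterates stay in the ball.** After enlarging $C_1$, (9) holds for $k\le3$ by (3). Set $C_0=6\sqrt{2C_1}$. Suppose (9) holds through epoch $k-1$. Then $\eta\le R/n$ and (3) give $Y_k\le6c\sqrt{2C_1}\kappa^{3/2}R\le C_0\kappa^2R$. The assumption of Step 1 therefore holds, and (9) follows for epoch $k$.

Finally, $\|x^{kn}\|\le Y_{k+1}$. ∎

## D Proof of Lemma 5

In this appendix, $\pi=3.14\ldots$ and $\mathrm i=\sqrt{-1}$.

### D.1 An eigenvalue criterion

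Let $w\in\mathbb C\setminus\{0,1\}$ and $\rho=1/(1-w)$, and put $B_t=I-\alpha H_t$. Suppose that
$$\big(I+\tfrac wnB_n\big)\cdots\big(I+\tfrac wnB_1\big)x=\rho x\quad\text{for some }x\ne0.\tag{10}$$
We claim that
$$\varrho\ge|1-\theta+\theta\rho|\ge1-\theta(1-\operatorname{Re}\rho).\tag{11}$$

Set $y_1=x$ and $y_{t+1}=(I+\frac wnB_t)y_t$, and consider the table $z_t=\rho^{-1}B_ty_t$. Its average is $(y_{n+1}-y_1)/(\rho w)=x$. Moreover, $y_t+(B_ty_t-z_t)/n=y_{t+1}$. An epoch started from this table thus visits exactly the points $y_t$, and multiplies the table by $\rho$.

With damping, $x^{kn}=(1-\theta+\theta\rho)^kx$. Taking the real or the imaginary part of the table proves (11).

The Hessians are block diagonal, so it suffices to verify (10) in one summand.

### D.2 Part (a): the flat direction

Let $a=\alpha\mu$. The claim is trivial unless $a<\frac12$. Choose $\zeta\in(0,1)$ with $\frac{1-a}n\sum_{j=1}^n\zeta^{-j}=1$.

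With $\rho=\zeta^n$ and $w=1-1/\rho$, summing the geometric series gives $1+w(1-a)/n=\zeta$. So (10) holds in the summand $[\mu]$.

The AM–GM inequality gives $1\ge(1-a)\rho^{-1/2}$. Hence $\rho\ge1-2a$, and (11) proves (a).

### D.3 Part (b): the steep direction

Let $\beta=c-1\ge16$ and $\omega=\exp(2\pi\mathrm i/n)$. On the disc $|w|\le8/\beta$, define
$$\Psi(w)=\frac n\beta\Big(1-\omega(1-w)^{-1/n}\Big).$$
There $|w|\le\frac12$, so
$$|(1-w)^{-1/n}-1|\le(1-|w|)^{-1/n}-1\le2|w|/n.$$
Thus $|\Psi(w)-\Psi(0)|\le16/\beta^2\le1/\beta$. Also $0<|\Psi(0)|\le2\pi/\beta$ and $\operatorname{Re}\Psi(0)\ge0$.

It follows that $\Psi$ maps the disc into itself. By Brouwer's theorem it has a fixed point $w$, which is nonzero and satisfies $\operatorname{Re}w\ge-16/\beta^2$. At this point $(1-\beta w/n)^n=1/(1-w)$, which is (10) in the summand $[L]$. Since $\rho=1+w+w^2/(1-w)$,
$$\operatorname{Re}\rho\ge1-144/\beta^2\ge1-163/c^2 .$$
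Now (11) proves (b).

### D.4 Part (c): instability

Here $\alpha\sigma_0>3m^{1/3}$ and $\alpha\mu\le1/(6m^{1/3})$. The smallest $\sigma_l$ is below $\mu$, so some $l$ has $\alpha\sigma_l\in[3m^{1/3},6m^{1/3}]$. We work in that summand and put
$$\gamma=\frac1{\alpha\sigma_l},\qquad M=\frac1{m\gamma^3}\in[27,216],\qquad\nu=\frac{\alpha\mu}\gamma\in(0,1],\qquad b=1-\nu\gamma .$$

**Reduction to a scalar equation.** A factor of (10) from group $j$ equals
$$(1+wb/n)(I-\tau_0\mathbf u_j\mathbf u_j^\top),\qquad\tau_0=\frac w{\gamma(n+wb)}.$$
Since $\|\mathbf u_j\|^2=2$,
$$(I-\tau_0\mathbf u_j\mathbf u_j^\top)^{n/m}=I-\tau\mathbf u_j\mathbf u_j^\top,\qquad\tau=\tfrac12\big(1-(1-2\tau_0)^{n/m}\big).$$
Thus (10) says that $\lambda=\exp\Lambda$ is an eigenvalue of $(I-\tau\mathbf u_m\mathbf u_m^\top)\cdots(I-\tau\mathbf u_1\mathbf u_1^\top)$, where
$$\Lambda=-\log(1-w)-n\log(1+wb/n).$$
Define
$$\chi=\frac{\tau}{1-\tau/(1-\lambda)},\qquad x=\mathbf e_0+\frac\chi{1-\lambda}\sum_{j=1}^m(1-\chi)^{j-1}\mathbf e_j .$$
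The estimates below show that the denominators are nonzero.

We have $\tau\big(1+\chi/(1-\lambda)\big)=\chi$. Apply the factors to $x$ in turn. By induction, the $j$-th factor subtracts $\chi(1-\chi)^{j-1}\mathbf u_j$. This multiplies coordinate $j$ by $\lambda$ and changes coordinate $0$ to $(1-\chi)^j$. Hence (10) holds if $(1-\chi)^m=\lambda$, and in particular if
$$\Lambda-m\log(1-\chi)=2\pi\mathrm i.\tag{12}$$

**Locating a root.** Put
$$\xi_0=\frac{2\pi\mathrm iM}{\nu+\pi\mathrm i},\qquad w=\gamma(2\pi\mathrm i+\gamma\xi),\qquad|\xi-\xi_0|\le1 .$$
As $m\to\infty$, we have $\gamma\to0$ and $1/n\le1/m=M\gamma^3$. The following expansions are uniform in $M$, $\nu$, $\xi$ and $n\ge m$:
$$\Lambda=\nu\gamma w+\tfrac12w^2+O(\gamma^3)=w\gamma\big(\nu+\pi\mathrm i+O(\gamma)\big),\qquad\tau=\frac w{\gamma m}\big(1+O(\gamma^3)\big).$$
It follows that
$$\frac\tau{1-\lambda}=-\frac{M\gamma}{\nu+\pi\mathrm i}+O(\gamma^2),$$
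and hence
$$m\chi=(2\pi\mathrm i+\gamma\xi)\Big(1-\frac{M\gamma}{\nu+\pi\mathrm i}\Big)+O(\gamma^2)=2\pi\mathrm i+\gamma(\xi-\xi_0)+O(\gamma^2).$$

Also $\Lambda=O(\gamma^2)$ and $-m\log(1-\chi)=m\chi+O(\gamma^3)$. After subtracting $2\pi\mathrm i$ and dividing by $\gamma$, equation (12) reads $\xi-\xi_0+O(\gamma)=0$. Its left side is holomorphic in $\xi$. By Rouché's theorem, it has a root in the disc once $m$ exceeds an absolute constant.

At this root,
$$\operatorname{Re}\xi\ge\frac{2\pi^2M}{\nu^2+\pi^2}-1\ge1.8\cdot27-1>47.$$
Since $\rho=1+w+w^2+O(\gamma^3)$ and $4\pi^2<40$,
$$\operatorname{Re}\rho=1+\gamma^2(\operatorname{Re}\xi-4\pi^2)+O(\gamma^3)>1$$
for all $m\ge m_0$, with $m_0$ absolute. By (11), $\varrho>1$ for every $\theta\in(0,1]$. ∎
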